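# The Best Oblivious Greedy Algorithm for a Given Supply Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious greedy algorithm for packing scores each bid separately, sorts the bids once, and accepts whatever fits. We ask how good the best such algorithm is when the supplies of the $m$ goods are given. Suppose that demands are integers of size at most $Q$ and that supplies are integers of size at least $2Q-2$. We prove that the best ratio is $\Theta(\min\{h,\sqrt{Qh}\})$, where $h$ is the largest $k$ such that some $k$ supplies lie within a factor $k/Q+Q/k$. For $Q=1$, Krysta's algorithm Greedy-1 has ratio at most $\sqrt m$ and is within a constant factor of the best for every supply vector. If, in addition, the base-$m$ logarithms of the supplies have a bounded, compactly supported limiting density, we also determine the leading constant. For supplies growing geometrically from $1$ to $m$, the best ratio is $(1+o(1))\sqrt{2m/\pi}$.

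## 1 Introduction

A basic truthful mechanism for combinatorial auctions with single-minded bidders gives each bid a score, sorts the bids by score, and accepts every bid that still fits [9]. Krysta [8] called such rules *oblivious greedy algorithms* and analyzed them for packing integer programs by LP duality. For 0/1 demands and $m$ goods of equal supply, his upper and lower bounds meet at about $\sqrt m$. For unequal supplies his upper bounds grow, and he gives no lower bound.

A seller knows her stock before she sees any bid, so she can design the score for that stock. This raises the question that we study: *given the supplies, which oblivious greedy algorithm is best, and what is its ratio?*

Let $U$ be a set of $m$ elements with positive integer supplies $b_e$, and let $Q\ge1$ be an integer. A *set* $S$ is a non-empty multi-set containing $q(e,S)\in\{0,\dots,Q\}$ copies of each element $e$. An instance is a finite list $\mathcal S$ of sets with values $c_S\ge0$, in which the same set may occur several times. The problem (PIP) is

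$$\max\sum_{S\in\mathcal S}c_Sx_S\quad\text{s.t.}\quad\sum_{S\in\mathcal S}q(e,S)x_S\le b_e\ \ \forall e\in U,\qquad x_S\in\{0,1\}\ \ \forall S\in\mathcal S. \tag{1}$$

Feasible solutions are called *packings*. The LP relaxation allows $0\le x_S\le1$. We write $b(A)=\sum_{e\in A}b_e$, $q(A,S)=\sum_{e\in A}q(e,S)$ and $b_{min}=\min_e b_e$. Throughout, we assume

$$b_{min}\ge 2Q-2, \tag{2}$$

which is no restriction when $Q=1$. Let $R(b,Q)$ be the infimum of the approximation ratios of oblivious greedy algorithms for (1).

### 1.1 Our results in outline

Some numbers lie *within a factor* $\omega$ if the largest is at most $\omega$ times the smallest. Define

$$\omega(k)=\frac kQ+\frac Qk,\qquad h=\max\{k:\text{some }k\text{ elements have supplies within a factor }\omega(k)\}.$$

Our main result is that, under (2),

$$R(b,Q)=\Theta\big(\min\{h,\sqrt{Qh}\}\big),$$

with absolute constants. Thus the difficulty comes from having many similar supplies. Up to a constant factor, equal supplies are the worst case, and widely spread supplies are easy. The upper bound is attained by dividing the value of a set by a weighted $\ell_p$-norm of its demands, where $p$ depends on $h$ and $Q$.

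For $Q=1$ we obtain sharper results. Algorithm Greedy-1 of [8] ranks $S$ by $c_S/\sqrt{\sum_{e\in S}1/b_e}$. We show that its ratio is at most $\sqrt m$ and at most $(\sqrt2+o(1))\sqrt h$. No oblivious greedy algorithm beats $(\frac12-o(1))\sqrt h$. So this one rule is optimal up to a constant factor for all supply vectors simultaneously.

Greedy-1 is not always asymptotically optimal. Suppose $Q=1$ and the numbers $\log_m b_e$ have a bounded, compactly supported limiting density. We show that $R(b,1)^2/m$ then converges to the norm of an explicit integral operator, and we construct rules that approach this limit.

### 1.2 Earlier work and how we improve on it

Lehmann, O'Callaghan and Shoham [9] proved the ratio $\sqrt m$ for unit supplies. Gonen and Lehmann [5] showed that the best ratio is $\sqrt{b(U)}$ when a bid may ask for any number of units. This is the only earlier result we know that settles the ratio for every supply vector. Its lower bound uses a single bid for the entire stock, so it does not apply to bounded demands. The rank function of Greedy-1 already appears in [5], where it is shown to be suboptimal for unbounded demands.

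**The closest bounds.** For $Q=1$, Krysta [8] gives the ratios $\sqrt{\phi m}+1$, $\sqrt{b(U)/b_{min}}+1$ and $d+1$. Here $\phi$ is the largest ratio of two supplies occurring in one set, and $d$ is the largest size of a set. For general $Q$ his bounds are multiplied by up to $Q$. His lower bound is $\sqrt m-\varepsilon$, for $Q=1$ and equal supplies. The table compares the results for $Q=1$, $U=\{1,\dots,m\}$ and unrestricted set sizes.

| Supplies | Best upper bound in [8] | $R(b,1)$ |
|---|---|---|
| $b_e=e$ | $\Theta(m)$ | $(1-o(1))\sqrt m$ |
| $b_e=\lceil m^{e/m}\rceil$ | $\Theta(m/\sqrt{\log m})$ | $(1+o(1))\sqrt{2m/\pi}$ |
| $b_e=2^e$ | $\Theta(m)$ | less than $6$ |

**Other related results.** For $Q=1$, sorting by value is a $d$-approximation relative to the LP for any supplies, and a refinement is given in [1]. Borodin and Lucier [3] prove lower bounds for truthful priority algorithms with multi-minded bidders. When supplies are large, randomized rounding [11, 12] and the adaptive primal-dual method of [4] achieve better ratios than any oblivious rule. Our optimality statements concern deterministic oblivious rules, and we do not improve on those other algorithms.

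**Origin of the techniques.** Splitting a greedy run along thresholds goes back to Jenkyns [6] and to Korte and Hausmann [7]. The use of dual solutions for these algorithms comes from [8], although we construct one for each threshold. Our lower bound extends the blocking argument of [5] and combines it with the Collatz–Wielandt comparison principle from Perron–Frobenius theory.

## 2 Oblivious greedy algorithms with given supplies

A *rank function* assigns a real number $\rho(S,c)$ to each set $S$ and value $c\ge0$, and is strictly increasing in $c$. It may depend on $b$ and $Q$, but not on the other sets of the instance. The associated algorithm scans $\mathcal S$ in order of non-increasing rank and accepts each set that fits. Our bounds hold for every way of breaking ties, and the lower bounds need no assumption on running time.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that, for all $Q$ and $b$ satisfying (2),*

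$$C_1\min\{h,\sqrt{Qh}\}\le R(b,Q)\le C_2\min\{h,\sqrt{Qh}\}.$$

*The upper bound holds relative to the LP optimum.*

### 2.1 The upper bounds

**A generic analysis.** Let $\gamma=1-(Q-1)/b_{min}$. By (2) we have $\gamma\ge\frac12$, and $\gamma=1$ when $Q=1$.

**Lemma 1.** *Let $f$ be a positive function on sets, $g$ a positive function on the positive integers, and $\lambda\ge1$. Suppose that:*

*(a) for every set $S$ and every non-empty $A\subseteq U$, we have $f(S)\ge q(A,S)\,g(b(A))/b(A)$;*

*(b) for every integer $N\ge1$ there are $z\ge0$ and $y_e\ge0$ such that*

$$z+\sum_e q(e,S)y_e\ge f(S)\ \ \text{for all }S,\qquad zN+\sum_e\min\{b_e,QN\}\,y_e\le\lambda g(N).$$

*Then the algorithm with rank $c_S/f(S)$ has ratio at most $\lambda/\gamma$ relative to the LP optimum.*

*Proof.* Let $\mathcal P$ be the output and $x$ a feasible LP solution. For $t>0$, let $\mathcal S_t$ consist of the sets of rank at least $t$. Since $c_S=\int_0^\infty f(S)\mathbf 1[S\in\mathcal S_t]\,dt$, it suffices to prove

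$$\sum_{S\in\mathcal S_t}f(S)x_S\le\frac\lambda\gamma\sum_{S\in\mathcal P\cap\mathcal S_t}f(S). \tag{3}$$

Let $A$ be the set of elements $e$ of which $\mathcal P\cap\mathcal S_t$ uses at least $b_e-Q+1$ copies. Note that $b_e-Q+1\ge\gamma b_e$. Every rejected set of $\mathcal S_t$ meets $A$. Hence the sets that avoid $A$ are all accepted, and each contributes no more to the left side of (3) than to the right side.

It remains to consider the sets of $\mathcal S_t$ that meet $A$, so assume $A\neq\emptyset$ and put $N=b(A)$. Their $x$-values sum to at most $N$. Their fractional load on any element $e$ is therefore at most $\min\{b_e,QN\}$. By (b), they contribute at most $\lambda g(N)$ to the left side. The accepted ones among them use at least $\gamma N$ units of $A$, so by (a) their $f$-values sum to at least $\gamma g(N)$. This proves (3). □

**The $\ell_p$ rules.** For $p\ge1$ define

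$$f_p(S)=\Big(\sum_e b_e\big(q(e,S)/b_e\big)^p\Big)^{1/p}.$$

For $Q=1$, the ranks $c_S/f_2(S)$ and $c_S/f_1(S)$ give Greedy-1 and Greedy-3 of [8]. By Hölder's inequality, $q(A,S)\le b(A)^{1-1/p}f_p(S)$. So $f_p$ satisfies (a) with $g(N)=N^{1/p}$. To verify (b), we use the following consequence of the definition of $h$:

$$\text{every interval }[a,\ \omega(h+1)\,a]\text{ contains the supplies of at most }h\text{ elements.} \tag{4}$$

*Proof (Theorem 1, upper bound).* Put $k=h+1$, $\omega=\omega(k)\ge2$ and $\tau=1/(4\log_2\omega)\le\frac14$. Choose

$$\frac1p=\tau\ \text{ if }Q\ge k,\qquad\frac1p=\frac12-\tau\ \text{ if }Q<k.$$

In both cases $1/p\ge\tau$ and $p-2\ge\tau$. Since $\omega^\tau=2^{1/4}$, we also have

$$k(Q/k)^{1/p}\le2^{1/4}\min\{k,\sqrt{Qk}\}. \tag{5}$$

**The dual solution.** Given $N$, let $B=QN/k$ and $z=QB^{1/p-1}$. Put

$$y_e=b_e^{1/p-1}\ \text{ if }b_e\le B,\qquad y_e=\big(Q/(zb_e)\big)^{p-1}\ \text{ if }b_e>B.$$

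For a set $S$, let $w=\sum_{b_e>B}q(e,S)^pb_e^{1-p}$. The triangle inequality gives $f_p(S)\le\sum_{b_e\le B}q(e,S)y_e+w^{1/p}$. Moreover, since $q(e,S)\le Q$,

$$w^{1/p}\le z+w/z^{p-1}\le z+\sum_{b_e>B}q(e,S)y_e.$$

So the first condition in (b) holds.

**Its cost.** We have $zN=kB^{1/p}$. The product $b_ey_e$ equals $B^{1/p}(b_e/B)^{1/p}$ if $b_e\le B$, and $B^{1/p}(B/b_e)^{p-2}$ otherwise. Hence $b_ey_e\le B^{1/p}\min\{b_e/B,B/b_e\}^\tau$. By (4),

$$\sum_eb_ey_e\le2hB^{1/p}\sum_{i\ge0}2^{-i/4}\le13hB^{1/p}.$$

The total cost is at most $14kB^{1/p}=14k(Q/k)^{1/p}g(N)$. By (5) and Lemma 1, the ratio is at most $34\min\{k,\sqrt{Qk}\}$, and $k\le2h$. □

**Theorem 2.** *Let $Q=1$. For every supply vector, Greedy-1 has ratio at most*

$$r(b)=\min\big\{\sqrt m,\ \sqrt{2h}+3(h+1)^{1/4}\big\}$$

*relative to the LP optimum.*

*Proof.* We verify (b) for $f_2$ and $g(N)=\sqrt N$. Split $U$ into two parts $U'$ and $U''$, and let $W>0$ be an upper bound on $\sum_{e\in U'}\min\{1,N/b_e\}$. Put $z=\frac12\sqrt{W/N}$. Put $y_e=1/(4zb_e)$ on $U'$ and $y_e=b_e^{-1/2}$ on $U''$. The first condition in (b) follows from subadditivity of the square root and from $\sqrt w\le z+w/(4z)$. The cost is at most

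$$\sqrt{WN}+\sum_{e\in U''}\sqrt{b_e}.$$

Taking $U''=\emptyset$ and $W=m$ gives the bound $\sqrt m$.

Now let $H=h+1$ and $U''=\{e:b_e<NH^{-3/2}\}$. By (4), at most $2h$ supplies lie in $[NH^{-3/2},NH^{1/2}]$. The larger supplies satisfy $\sum N/b_e\le h\sum_{i\ge0}H^{-1/2-i}=\sqrt H$. So we may take $W=2h+\sqrt H$. Again by (4),

$$\sum_{e\in U''}\sqrt{b_e}\le h\sqrt N\sum_{i\ge0}H^{-3/4-i/2}=\sqrt N\,H^{1/4}(1+H^{-1/2})\le2H^{1/4}\sqrt N.$$

Since $\sqrt W\le\sqrt{2h}+H^{1/4}$, the second bound follows. □

### 2.2 The lower bounds

Let $Q'=\max\{1,Q/2\}$. By (2) we have $b_e\ge Q$, and therefore $\lceil b_e/Q\rceil\le b_e/Q'$. A packing *exhausts* $A\subseteq U$ if it uses all units of all elements of $A$.

The first lemma gives a certificate that defeats every rank function.

**Lemma 2.** *Let $\mathcal A$ be a non-empty family of non-empty subsets of $U$, with weights $\psi(A)>0$. Suppose that for each $A\in\mathcal A$ there are $A_1,\dots,A_\ell\in\mathcal A$ such that $A,A_1,\dots,A_\ell$ are pairwise disjoint and*

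$$\sum_i\max_{e\in A_i}b_e\le Q'b(A),\qquad\sum_i\psi(A_i)\ge\lambda\psi(A).$$

*Then $R(b,Q)\ge\lambda$.*

*Proof.* Fix a rank function $\rho$ and a number $\eta>0$. Consider packings whose values are non-negative multiples of $\eta$. Call such a packing *cheap* if it exhausts some $A\in\mathcal A$ and has total value at most $\psi(A)$. Cheap packings exist, since all values may be zero, and there are finitely many. Choose a cheap packing $\mathcal G$ whose smallest rank $t$ is as large as possible. Let $A$ be a member of $\mathcal A$ for which $\mathcal G$ is cheap, and take the corresponding $A_1,\dots,A_\ell$.

**The blocked packing.** Distribute all units of $A_i$ among $\lceil\max_{e\in A_i}b_e/Q\rceil$ sets, with at most $Q$ copies of each element per set. Over all $i$, this creates at most $b(A)$ sets. We can therefore add a separate unit of $A$ to each of them. Let $\mathcal O_i$ be the sets obtained from $A_i$. Their union $\mathcal O$ is a packing, and $\mathcal O_i$ exhausts $A_i$.

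**Its values.** For $S\in\mathcal O_i$, let $v_S$ be the least non-negative multiple $v$ of $\eta$ such that $\rho(S,v)>t$ or $v>\psi(A_i)$. We claim that $\sum_{S\in\mathcal O_i}v_S>\psi(A_i)$. Otherwise every $v_S$ is at most $\psi(A_i)$, so $\rho(S,v_S)>t$ for all $S\in\mathcal O_i$. With these values, $\mathcal O_i$ would be a cheap packing of smallest rank above $t$, contrary to the choice of $\mathcal G$.

**The instance.** Take $\mathcal G$ together with each $S\in\mathcal O$ for which $v_S\ge2\eta$, at value $v_S-2\eta$. These added sets satisfy

$$\rho(S,v_S-2\eta)<\rho(S,v_S-\eta)\le t.$$

So the algorithm first accepts all of $\mathcal G$. This exhausts $A$, and everything else is rejected. The algorithm obtains at most $\psi(A)$, while the optimum is at least $\lambda\psi(A)-2\eta b(A)$. Its ratio is thus at least $\lambda-2\eta b(U)/\min\psi$. Let $\eta\to0$. □

We next reduce the certificate to a function of one variable. Fix $\varepsilon\in(0,\frac14)$, $\theta=1+\varepsilon$, an integer $s\ge1$ and a subset $K\subseteq U$. For $j\in\mathbb Z$ put $B_j=\theta^j$. *Class* $j$ consists of the $m_j$ elements of $K$ with $B_j\le b_e<\theta B_j$. It is *large* if $m_j\ge2s/\varepsilon$.

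**Lemma 3.** *Let $\mathcal N\subset(0,\infty)$ be non-empty and compact, let $g$ be positive and continuous on $\mathcal N$, and let $\lambda>0$. Suppose that for every $N\in\mathcal N$ there are a set $I$ of large classes and numbers $M_j\in\mathcal N$, $j\in I$, such that*

$$\frac1\varepsilon\le\frac{M_j}{B_j}\le s,\qquad\theta\sum_{j\in I}\frac{m_jB_j^2}{M_j}\le Q'N,\qquad\sum_{j\in I}\frac{m_jB_j}{M_j}\,g(M_j)\ge\lambda g(N). \tag{6}$$

*Then $R(b,Q)\ge(1-2\varepsilon)\lambda$.*

*Proof.* Let $\mathcal A$ consist of all $A\subseteq K$ with $|A|\le s$ and $b(A)\ge\min\mathcal N$. This family is non-empty, because by (6) it contains any $s$ elements of a class in $I$. Put $\psi(A)=\max\{g(N):N\in\mathcal N,\ N\le b(A)\}$.

Given $A\in\mathcal A$, take $N$ attaining this maximum, and take the corresponding $I$ and $M_j$. Let $s_j=\lceil M_j/B_j\rceil$, so that $s_j\le s$ and $s_j\le\theta M_j/B_j$. From the elements of class $j\in I$ outside $A$, form as many disjoint groups of size $s_j$ as possible. There are at most $m_jB_j/M_j$ groups, and at least

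$$\frac{m_j-2s}{s_j}\ge\frac{1-\varepsilon}{\theta}\cdot\frac{m_jB_j}{M_j}\ge(1-2\varepsilon)\frac{m_jB_j}{M_j}.$$

Each group has total supply at least $M_j$, so it belongs to $\mathcal A$ and has weight at least $g(M_j)$. Its largest supply is at most $\theta B_j$. By (6), these groups satisfy the hypothesis of Lemma 2 with $(1-2\varepsilon)\lambda$ in place of $\lambda$. □

The next proof rests on a symmetry. Suppose $Q=1$ and we can block $N$ sets. Then we can afford to cut $k$ elements of supply $B$ into groups of size $kB/N$. Once exhausted, each group blocks $kB^2/N$ sets. On a logarithmic scale, the map $N\mapsto kB^2/N$ is a reflection. The reflections for different values of $B$ therefore add up to a symmetric matrix.

**Proposition 1.** *For every $\alpha\ge0$ and $\delta>0$ there is an $n_0$ with the following property. If $n=k/Q'\ge n_0$ and some $k$ elements have supplies within a factor $2n^\alpha$, then*

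$$R(b,Q)\ge(1-\delta)\frac{\sqrt{Q'k}}{1+\alpha}.$$

*Proof.* Let $K$ consist of these $k$ elements. Fix a small $\varepsilon$, and put

$$s=\lceil n^{1-\varepsilon/2}\rceil,\qquad L=\lfloor(\tfrac12-\varepsilon)\log_\theta n\rfloor.$$

Asymptotic notation refers to $n\to\infty$. The set $K$ lies in $J\le\alpha\log_\theta n+O(1)$ consecutive classes. The classes that are not large contain at most $2Js/\varepsilon=o(k)$ elements in total.

**The matrix.** Index a matrix $D$ by the $J+2L$ integers within distance $L$ of these $J$ class indices. Put $D_{ii'}=m_j$ if $i+i'=2j$ for a large class $j$ with $|i-j|\le L$, and put $D_{ii'}=0$ otherwise. The matrix is symmetric and non-negative, and its entries sum to $(1-o(1))(2L+1)k$. Its largest eigenvalue $\Lambda$ is at least the average row sum, so

$$\Lambda\ge(1-o(1))\,\frac{1-2\varepsilon}{1-2\varepsilon+\alpha}\,k.$$

Let $u$ be a corresponding non-negative eigenvector.

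**The certificate.** Put $N_i=\theta^i\sqrt{\theta n}$, $\mathcal N=\{N_i:u_i>0\}$ and $g(N_i)=u_i\sqrt{N_i}$. For $N=N_i\in\mathcal N$, let $I$ consist of the large classes $j$ with $|i-j|\le L$ and $u_{2j-i}>0$. Let $M_j=N_{2j-i}$. Then

$$n^\varepsilon\le M_j/B_j\le\sqrt\theta\,n^{1-\varepsilon},\qquad B_j^2/M_j=N_i/(\theta n).$$

Since $\sum_jm_j\le k=Q'n$, the first two conditions in (6) hold for large $n$. For the third,

$$\sum_{j\in I}\frac{m_jB_j}{M_j}g(M_j)=\sqrt{\frac{N_i}{\theta n}}\sum_{j\in I}m_ju_{2j-i}=\frac{\Lambda}{\sqrt{\theta n}}\,g(N_i).$$

Lemma 3 gives $R(b,Q)\ge(1-2\varepsilon)\Lambda/\sqrt{\theta n}$. As $k/\sqrt n=\sqrt{Q'k}$, the claim follows for $\varepsilon$ small enough. □

*Proof (Theorem 1, lower bound).* Let $K$ be a set of $h$ elements with supplies within a factor $\omega(h)$. Take $n_0\ge2$ from Proposition 1, for $\alpha=1$ and $\delta=\frac12$.

If $h\ge n_0Q'$, then $h\ge Q$ and $\omega(h)\le2h/Q'$. Proposition 1 gives $R(b,Q)\ge\sqrt{Q'h}/4=\Omega(\sqrt{Qh})$.

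Otherwise $h\le n_0Q$, and so $\omega(h)\le(n_0^2+1)Q/h$. Put $\ell=\lfloor h/(2n_0^2+2)\rfloor\le h-1$. For each $a\in K$, any $\ell$ other elements of $K$ have total supply at most $\ell\,\omega(h)b_a\le Q'b_a$. Apply Lemma 2 to the singletons of $K$, with $\psi=1$. It gives $R(b,Q)\ge\max\{1,\ell\}=\Omega(h)$. □

For $Q=1$, Theorem 2 and Proposition 1 give the following.

**Corollary 1.** *Let $Q=1$. For every $b$, the ratio of Greedy-1 is $O(R(b,1))$. As $h\to\infty$, it is at most $(2\sqrt2+o(1))R(b,1)$. If all but $o(m)$ supplies lie within a factor $m^{o(1)}$, then $R(b,1)=(1-o(1))\sqrt m$.*

### 2.3 The leading constant

In this section $Q=1$. Consider a sequence of supply vectors with $m\to\infty$, and put $\beta_e=\log_mb_e$.

**Theorem 3.** *Suppose that the empirical distributions of the $\beta_e$ converge weakly to a distribution with a bounded, compactly supported density $\mu$. Let $\Lambda$ be the norm on $L^2(\mathbb R)$ of the operator*

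$$(Tv)(x)=\int_{x-1/2}^{x+1/2}v(2\beta-x)\,\mu(\beta)\,d\beta.$$

*Then $R(b,1)=(1+o(1))\sqrt{\Lambda m}$.*

*Proof.* The kernel of $T$ is $\frac12\mu(\frac{x+y}2)\mathbf 1[|x-y|\le1]$. It is symmetric, non-negative, bounded and compactly supported. Hence $T$ is compact and self-adjoint, and $\Lambda>0$ is an eigenvalue with a non-negative eigenfunction $\varphi$. As an element of $L^2$, the row of the kernel at $x$ depends continuously on $x$. So $T$ maps both $L^2$ and $L^\infty$ boundedly into the continuous functions supported on a fixed compact interval. In particular, $\varphi$ is such a function.

The limiting distribution function is continuous, so the empirical distribution functions converge to it uniformly. Approximation by step functions then shows that, for each bounded, uniformly continuous $v$,

$$\frac1m\sum_{e:\ \beta_e\in Y}v(2\beta_e-x)=\int_Yv(2\beta-x)\mu(\beta)\,d\beta+o(1), \tag{7}$$

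uniformly over all $x\in\mathbb R$ and all intervals $Y$.

**Defining the rank function.** Fix $\lambda>\Lambda$. The series $v_0=\sum_{i\ge0}\lambda^{-i}T^i\mathbf 1$ converges uniformly, because $T\mathbf 1\in L^2$. Its sum is continuous, is at least $1$, and equals $1$ outside a compact interval. It satisfies $Tv_0=\lambda(v_0-1)$. A close uniform approximation to $v_0$ therefore gives a continuous, piecewise linear $v$, with finitely many pieces, such that $Tv\le\lambda v$ and $1\le v\le C$ for some constant $C$. Define

$$g(N)=\sqrt{N\,v(\log_mN-\tfrac12)},\qquad f(S)=\max_{\emptyset\ne A\subseteq S}\frac{|A|\,g(b(A))}{b(A)}. \tag{8}$$

Since $v$ is Lipschitz, $g(N)/N$ is decreasing once $m$ is large. This gives condition (a) of Lemma 1. It also makes $f$ easy to compute: for a given size $|A|$, the best $A$ consists of the elements of $S$ with the smallest supplies.

**The dual solution.** Given $N=m^{x+1/2}$, put

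$$z=\frac12\sqrt{\frac{\lambda m\,v(x)}N},\qquad y_e=\max_{M\ge b_e}\frac{g(M)-zb_e}M>0.$$

Suppose $A$ attains $f(S)$. Using $M=b(A)$ for every $e\in A$ gives $\sum_{e\in A}y_e\ge f(S)-z$. So the first condition in (b) holds.

**Its cost.** We claim that, uniformly in $e$ and $N$,

$$4zb_ey_e\le v(2\beta_e-x)+o(1). \tag{9}$$

Let $M$ attain $y_e$, and write $\tau=zb_e$. Since $g(M)>\tau$, we have $M>\tau^2/C$. If $M\ge16C\tau^2$, then $4\tau y_e\le4\tau\sqrt{C/M}\le1$, which gives (9). Otherwise $M=\Theta(\tau^2)=\Theta(mb_e^2/N)$, so $\log_mM-\frac12=2\beta_e-x+o(1)$. The inequality $4\tau(g(M)-\tau)\le g(M)^2$ gives $4\tau y_e\le v(\log_mM-\frac12)$, and (9) follows again.

Let $\delta=(\ln m)^{-1/2}$. If $\beta_e>x+\frac12+\delta$, then $N<m^{-\delta}b_e$, and (9) gives $4zNy_e=o(1)$. If $\beta_e<x-\frac12-\delta$, then $y_e\le\sqrt{C/b_e}$ gives

$$4zb_ey_e=O\big(\sqrt{mb_e/N}\big)=O(m^{-\delta/2})=o(1).$$

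For the remaining elements we use (9) and (7). Altogether,

$$4z\sum_e\min\{b_e,N\}y_e\le m\big((Tv)(x)+o(1)\big)\le(1+o(1))\lambda m\,v(x)=(1+o(1))\,4z^2N.$$

The cost in (b) is thus at most $(2+o(1))zN=(1+o(1))\sqrt{\lambda m}\,g(N)$. Applying Lemma 1 and letting $\lambda\downarrow\Lambda$ proves the upper bound.

**Truncating the eigenfunction.** Now fix $0<\lambda<\Lambda$. For $\eta>0$ let $w=\min\{\varphi,\,2\max\{\varphi-2\eta,0\}\}$. Then $w$ vanishes where $\varphi\le2\eta$, and

$$0\le\varphi-w\le2\eta\,\mathbf 1[0<\varphi<4\eta].$$

The measure of $\{0<\varphi<4\eta\}$ tends to $0$ with $\eta$, so $\|T(\varphi-w)\|_\infty=o(\eta)$. We may therefore fix $\eta$ so that the compact set $X=\{\varphi\ge\eta\}$ is non-empty and $Tw>\lambda\varphi$ on $X$. For every sufficiently small $\varepsilon>0$, we then have

$$\int_{|\beta-x|\le1/2-\varepsilon}w(2\beta-x)\mu(\beta)\,d\beta\ge\lambda\varphi(x)+\varepsilon\qquad\forall x\in X. \tag{10}$$

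**The certificate.** We apply Lemma 3 with $K=U$ and $s=\lceil m^{1-\varepsilon/2}\rceil$. Let $\mathcal N=\{m^{x+1/2}:x\in X\}$, and now put $g(m^{x+1/2})=\sqrt{m^{x+1/2}\varphi(x)}$.

Given $N=m^{x+1/2}\in\mathcal N$, write $x_j=2\log_mB_j-x$. Let $I$ consist of the large classes $j$ with $|\log_mB_j-x|\le\frac12-\varepsilon$ and $\varphi(x_j)\ge2\eta$. Put $\Sigma=\sum_{j\in I}m_j\varphi(x_j)$. Only $O(\log m)$ classes satisfy the first of these two inequalities, so those among them that are not large contain $o(m)$ elements. By (7) and (10), for large $m$,

$$\lambda m\,\varphi(x)\le\Sigma\le m\max\varphi.$$

Define

$$M_j=\frac{\theta\,\Sigma\,B_j^2}{N\varphi(x_j)}=\Theta(mB_j^2/N).$$

Then $\log_mM_j-\frac12=x_j+o(1)$. By uniform continuity of $\varphi$, we get $M_j\in\mathcal N$ and $g(M_j)=(1+o(1))\sqrt{M_j\varphi(x_j)}$.

The ratio $M_j/B_j$ lies between $\Omega(m^\varepsilon)$ and $O(m^{1-\varepsilon})$, so the first condition in (6) holds. The second holds with equality. For the third,

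$$\sum_{j\in I}\frac{m_jB_j}{M_j}g(M_j)=(1+o(1))\sqrt{N\Sigma/\theta}\ge(1-o(1))\sqrt{\lambda m/\theta}\;g(N).$$

All these estimates are uniform in $x\in X$. Apply Lemma 3, and then let $\varepsilon\downarrow0$ and $\lambda\uparrow\Lambda$. □

**Corollary 2.** *Let $Q=1$, $U=\{1,\dots,m\}$ and $b_e=\lceil m^{e/m}\rceil$. Then $R(b,1)=(1+o(1))\sqrt{2m/\pi}$, whereas Greedy-1 has ratio $(1-o(1))\sqrt m$.*

*Proof.* Here $\mu=\mathbf 1_{[0,1]}$. After shifting both variables by $\frac12$, the kernel of $T$ becomes $\frac12\mathbf 1[|x|+|y|\le1]$. For $|x|\le1$,

$$\frac12\int_{-(1-|x|)}^{1-|x|}\cos\frac{\pi y}2\,dy=\frac2\pi\cos\frac{\pi x}2.$$

This eigenfunction is positive on $(-1,1)$, so it is not orthogonal to $\varphi$. Hence $\Lambda=2/\pi$.

For Greedy-1, the upper bound is Theorem 2. For the lower bound, form sets $S_1,\dots,S_m$ by placing each element $e$ in $b_e$ of them, chosen uniformly at random and independently for different $e$. These sets form a packing, and all contain the element $m$. Each $f_2(S_i)^2$ has mean $1$ and variance at most $\sum_e1/(mb_e)\le1/\ln m$. So some outcome satisfies $\sum_if_2(S_i)\ge(1-o(1))m$.

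Give $S_i$ the value $f_2(S_i)$, and add $m$ copies of $\{m\}$, each of value slightly above $m^{-1/2}$. Greedy-1 accepts only these copies and obtains $(1+o(1))\sqrt m$. □

We have not determined the leading constant for general limiting distributions with atoms, or the order of $R(b,Q)$ for general supply vectors violating (2).

## 3 An application to truthful auctions

Regard $U$ as a collection of goods. A single-minded bidder privately knows a set $S$ and a value $c_S$. She obtains this value if she receives at least $S$, and obtains nothing otherwise. An allocation rule is *exact* if each bidder gets either her declared set or nothing. It is *monotone* if a winner still wins after raising her value or shrinking her set. An exact, monotone rule becomes a truthful mechanism when each winner pays the infimum of the values with which she would win [9, 10, 4].

The functions $f_p$, and the function $f$ in (8), are non-decreasing in every demand. Their parameters do not depend on the bids. Break ties by a fixed order of the bidders. Raising a value or shrinking a set then cannot move a bid later in the scan, so all our algorithms are exact and monotone. Theorems 1 and 2 give the following.

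**Theorem 4.** *Suppose that bidders are single-minded and demand at most $Q$ units of each good, and that the public supplies satisfy (2). There is a deterministic truthful mechanism, based on an oblivious greedy algorithm, with ratio $O(\min\{h,\sqrt{Qh}\})$. For every such supply vector, this is optimal up to a constant factor among mechanisms based on oblivious greedy algorithms. For $Q=1$, Greedy-1 gives a truthful mechanism with ratio at most $r(b)\le\sqrt m$.*

## 4 An application to unsplittable flow

Consider a directed or undirected graph with $m$ edges and positive integer capacities $b_e$. Commodity $i$ has two distinct terminals, a profit $c_i\ge0$ and an integer demand $1\le d_i\le b_{min}$. We wish to route a most profitable collection of commodities, each along one path, within the capacities. The LP relaxation has a variable $x_{i,S}\ge0$ for each commodity $i$ and each path $S$ joining its terminals. Besides the capacity constraints, it requires $\sum_Sx_{i,S}\le1$ for every $i$.

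View a path as a set of edges, and rank the pair $(i,S)$ by $c_i/(d_if_2(S))$. Repeatedly accept the highest-ranked pair that fits and whose commodity is still unrouted. This pair can be found by shortest path computations with edge lengths $1/b_e$.

**Theorem 5.** *Let $d_{max}=\max_id_i\le b_{min}$ and $\gamma'=1-(d_{max}-1)/b_{min}$. The algorithm above has ratio at most $1+r(b)/\gamma'$ relative to the LP optimum, where $r(b)$ is as in Theorem 2.*

*Proof.* Fix an LP solution $x$. The commodities routed by the algorithm contribute at most the algorithm's profit to the value of $x$.

For the other commodities, fix $t>0$. Let $A$ be the set of edges on which the accepted pairs of rank at least $t$ place a load of at least $\gamma'b_e$, and put $N=b(A)$. Consider the pairs $(i,S)$ of rank at least $t$ whose commodity is never routed. If there are none, there is nothing to bound at this threshold. Each of them was blocked by an edge of load at least $b_e-d_i+1\ge\gamma'b_e$, so it meets $A$.

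The numbers $d_ix_{i,S}$ for these pairs therefore sum to at most $N$, and they load each edge $e$ by at most $\min\{b_e,N\}$. The dual solution from the proof of Theorem 2 gives

$$\sum d_if_2(S)x_{i,S}\le r(b)\sqrt N.$$

By condition (a), the accepted pairs of rank at least $t$ satisfy

$$\sum d_if_2(S)\ge\sum d_i|S\cap A|/\sqrt N\ge\gamma'\sqrt N.$$

Integrating over $t$ completes the proof. □

The ratio is thus at most $\sqrt m+1$ for unit demands, and at most $2\sqrt m+1$ when $d_{max}\le b_{min}/2$. Both bounds hold for arbitrary profits and any spread of the capacities. In these two cases they replace the bound $\frac{d_{max}}{d_{min}}\sqrt{\phi m}+1$ of [8] by one that depends on neither $\phi$ nor the demand ratio. Azar and Regev [2] already gave a combinatorial $O(\sqrt m)$-approximation for all $d_{max}\le b_{min}$. Relative to their result, Theorem 5 offers a single fixed rank function, small constants in the two cases above, and a bound in terms of $h$.

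## References

1. G. Anegg, H. Angelidakis and R. Zenklusen. Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. arXiv:2009.00697, 2020.
2. Y. Azar and O. Regev. Strongly polynomial algorithms for the unsplittable flow problem. In *Proc. 8th IPCO*, 2001.
3. A. Borodin and B. Lucier. On the limitations of greedy mechanism design for truthful combinatorial auctions. In *Proc. 37th ICALP*, 2010.
4. P. Briest, P. Krysta and B. Vöcking. Approximation techniques for utilitarian mechanism design. In *Proc. 37th ACM STOC*, 2005.
5. R. Gonen and D. Lehmann. Optimal solutions for multi-unit combinatorial auctions: branch and bound heuristics. In *Proc. 2nd ACM EC*, 2000.
6. T.A. Jenkyns. The efficacy of the "greedy" algorithm. In *Proc. 7th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1976.
7. B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, **2**, pp. 65–74, 1978.
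8. P. Krysta. Greedy approximation via duality for packing, combinatorial auctions and routing. In *Proc. 30th MFCS*, 2005.
9. D. Lehmann, L.I. O'Callaghan and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, **49**(5), pp. 577–602, 2002.
10. A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. In *Proc. 18th AAAI*, 2002.
11. P. Raghavan and C.D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, **7**, pp. 365–374, 1987.
12. A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. *SIAM Journal on Computing*, **29**, pp. 648–670, 1999.
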